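\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\d{\mathrm d}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\DD{\mathbb D}
\def\XX{\mathcal X}
\def\RR{\mathcal R}
\def\su{\subseteq}
\def\s{\sigma}
\def\e{\varepsilon}
\def\de{\delta}
\def\De{\Delta}
\def\La{\Lambda}
\def\th{\theta}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\lan{\langle}
\def\ran{\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Training sparse one-layer networks in polynomial width and time]{Gradient flow trains sparse one-layer networks with exponential activation on binary inputs in polynomial width and time}
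\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantitative global convergence theorem is derived for one-layer neural networks with sparse connectivity, exponential activation and inputs in $\{-1,1\}^d$, where all weights follow the noiseless gradient flow in the mean-field scaling. After Erd\H{o}s-R\'enyi pruning with constant mean degree, for fixed $k$ and for every data distribution with $\E Y^2\le1$, width and time polynomial in $d$, $B$ and $1/\e$ suffice to come within $\e$ of the risk of every polynomial of degree $k$ whose squared coefficients sum to at most $B$. The proof rests on a lower bound for the feature kernel that holds simultaneously for all training histories of polynomial length.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Sparse evolutionary training starts from a network whose connections form an Erd\H{o}s-R\'enyi graph, and in experiments it reaches the accuracy of fully connected networks \cite{mocanu}. Motivated by this, Hirsch, Neumann and Schmidt \cite{hns} extended the mean-field limit of \cite{sirignano} to one-layer networks that are pruned before training. Their law of large numbers describes stochastic gradient descent (SGD) in fixed dimension and on a bounded time interval. It leaves open whether the sparse network learns, how long this takes and how many neurons are needed.

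These questions are difficult even without pruning. Polynomial guarantees are available in the lazy scaling, where the features hardly move \cite{du,lazy}. In the mean-field scaling, the results of \cite{cb,ppp} concern infinite width, need a large initial support, and show that a limit is optimal if it exists. Rates are known when noise is injected \cite{hu,tsipory}, close to the optimum \cite{cccf}, for special targets \cite{mahankali}, and for at most $d$ linearly independent training inputs \cite{cvb}. Glasgow and Bruna \cite{gb} pass from infinite to polynomial width if the square root of the mean-field excess risk has time integral $O(\log d)$. For sparsely initialized networks, Edelman et al.\ \cite{edelman} learn parities using step sizes and weight decay that vary between layers and iterations.

In the present paper, we answer all three questions for the exponential activation and binary inputs. For every fixed $k$ and every data distribution, gradient flow on a sparse network of polynomial width competes with all polynomials of degree $k$ with polynomially bounded coefficients after a polynomial time. The convergence is exponential if these polynomials span the functions on the support of the data. In particular, the network interpolates $d^\alpha$ random inputs with arbitrary bounded labels for every fixed $\alpha$. Both layers are trained at the same rate, without noise or regularization, and the initial weights may be compactly supported. The regime is not lazy: for a parity of degree $k$, the tangent kernel grows by a factor of order at least $d^{2k}$. We know of no earlier guarantee for noiseless mean-field training of one hidden layer that is distribution-free and polynomial in the dimension. The polynomial bounds concern continuous time, and we do not prove that polynomially many SGD steps suffice. For the SGD limit of \cite{hns}, we obtain exponential convergence on binary inputs for a sufficiently shifted and rescaled logistic activation.

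The proof does not couple the network to its mean-field limit. It starts from the elementary fact that exponential neurons on binary inputs solve a Helmholtz equation in their weights, so that by Liouville's formula training cannot concentrate them on a small set. Harmonicity has been used before to exclude stable local minima \cite{andoni,panigrahy}, and density bounds drive the analysis of the Coulomb flow in \cite{cccf}. A density bound alone is not enough here, because the residual may be almost invisible on a set of weights of infinite volume. Sparse connectivity removes this obstacle and keeps all constants independent of $d$. Finally, since each neuron lives in bounded dimension, a union bound over all training histories is affordable at polynomial width.

Section~\ref{sec:main} contains the model and the main results, and Section~\ref{sec:examples} gives examples. In Section~\ref{sec:outline}, the results for finite width are reduced to a bound on small values (Section~\ref{sec:small}), a uniform density bound (Section~\ref{sec:density}) and a tameness property (Section~\ref{sec:tame}). Section~\ref{sec:logistic} treats the logistic activation.

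\section{Definitions and main results}
\label{sec:main}
We use the network model of \cite{hns} with inputs from $\XX=\{-1,1\}^d$. The $i$th of $N$ hidden neurons has a fixed \emph{mask} $\xi^i\su\{1,\dots,d\}$ and weights $\th^i=(c^i,w^i)\in\R\times\R^{\xi^i}$, where $w^i$ is extended by $0$ outside $\xi^i$. The network computes
$$g(x)=\frac1N\sum_{i\le N}c^i\s(x^\top w^i),\qquad x\in\XX.$$
We write $x(\xi)$ for the restriction of $x$ to $\xi$ and put $\chi_\xi(x)=\prod_{j\in\xi}x_j$. For $\rho,f\in\R^\XX$, let $\lan\rho,f\ran=\sum_x\rho(x)f(x)$ and $\hat\rho(\xi)=\lan\rho,\chi_\xi\ran$. The Euclidean norm is denoted by $|\cdot|$.

A \emph{signal} is a piecewise continuous and right-continuous path $t\mapsto r_t\in\R^\XX$. It drives the weights through
\begin{equation}\label{eq:flow}
\dot c^i_t=\sum_xr_t(x)\,\s(x^\top w^i_t),\qquad \dot w^i_t=c^i_t\sum_xr_t(x)\,\s'(x^\top w^i_t)\,x(\xi^i),
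\end{equation}
where dots denote right derivatives. We put $D_t=N^{-1}\sum_i|\dot\th^i_t|^2$ and call $\int_0^T\sqrt{D_t}\,\d t$ the \emph{length} of a solution on $[0,T]$.

A \emph{risk} is a convex $C^2$-function $\RR:\R^\XX\to[0,\infty)$. The main example is the \emph{squared risk} $\RR(g)=\frac12\E(Y-g(X))^2$ for a random pair $(X,Y)\in\XX\times\R$ with $\E Y^2<\infty$, whose law may be an empirical distribution. Its minimum $\RR_*$ is attained at $f_*(x)=\E[Y\,|\,X=x]$. The logistic loss gives another example. The \emph{gradient flow} is \eqref{eq:flow} with $r_t=-\nabla\RR(g_t)$, where $g_t$ is the network at time $t$. For the squared risk, this is the drift of the SGD recursion in \cite{hns}. By the chain rule,
\begin{equation}\label{eq:energy}
\frac\d{\d t}\RR(g_t)=-D_t,\qquad\frac\d{\d t}\frac1N\sum_{i\le N}(c^i_t)^2=2\lan r_t,g_t\ran .
\end{equation}
The first identity shows that the gradient flow exists for all $t\ge0$.

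Fix $1\le k\le d$, $M\ge1$ and $0<q\le1$. As in \cite{hns}, the results are quenched in the masks. We assume that
\begin{itemize}
\item[{\bf(E)}] $\#\{i\le N:\xi^i=\xi\}\ge q(d+1)^{k-\#\xi}N$ for every $\xi$ with $\#\xi\le k$ (frequency condition),
\item[{\bf(M)}] the initial weights $\th^i_0$ are independent, and if $\#\xi^i\le k$, then $\th^i_0$ has a Lebesgue density bounded by $M$ and $\P(|\th^i_0|_\infty\le M)\ge3/4$ (density condition).
\end{itemize}
The masks with more than $k$ elements are arbitrary. Unless stated otherwise, $C,C_0,C_1,\ldots\ge1$ and $\kappa>0$ are constants depending only on $k$ and $M$, and $C$ may change from line to line.

\begin{theorem}[Polynomial width and time]\label{thm:poly}
Let $\s=\exp$ and assume {\bf(E)} and {\bf(M)}. Let $B\ge1$, $0<\e\le1/2$ and $N\ge(CB/(q\e))^C$. With probability at least $1-\exp(-N^{1/4})$, the following holds simultaneously for all risks $\RR$ and all $f=\sum_{\#\xi\le k}a_\xi\chi_\xi$. If $\RR(g_0)$, $N^{-1}\sum_i(c^i_0)^2$ and $\sum_\xi a_\xi^2$ are at most $B$, then the gradient flow satisfies
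$$\RR(g_t)\le\RR(f)+\e\qquad\text{for all }t\ge\frac{CB\log(B/\e)}{q\e}.$$
\end{theorem}

By Parseval's identity, the admissible competitors $f$ include every one-layer network, of any width and activation, that has at most $k$ inputs per neuron and is bounded by $\sqrt B$ on $\XX$.

For $0<\gamma\le1$, we call the law of $X$ \emph{$\gamma$-spanned} if
\begin{equation}\label{eq:span}
\sum_{\#\xi\le k}\big(\E[h(X)\chi_\xi(X)]\big)^2\ge\gamma\,\E h(X)^2\qquad\text{for all }h\in\R^\XX .
\end{equation}
For $k=d$, every law is $\gamma$-spanned for some $\gamma>0$, again by Parseval's identity.

\begin{theorem}[Exponential convergence]\label{thm:exp}
Let $\s=\exp$ and assume {\bf(E)} and {\bf(M)}. Let $B\ge1$ and $N\ge(CB/(q\gamma))^C$. With probability at least $1-\exp(-N^{1/4})$, the following holds simultaneously for all squared risks with $\gamma$-spanned input law and $\RR(g_0)\le B$. The weights of the gradient flow converge as $t\to\infty$, and
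$$\RR(g_t)-\RR_*\le B\exp(-q\gamma t/C)\qquad\text{for all }t\ge0.$$
\end{theorem}

Both results come from the next theorem, in which the signal is arbitrary and may depend on the initial weights.

\begin{theorem}[Kernel bound for all training histories]\label{thm:kernel}
Let $\s=\exp$ and assume {\bf(E)} and {\bf(M)}. Let $\La\ge1$ and $N\ge(C\La/q)^C$. With probability at least $1-\exp(-N^{1/4})$, the following holds simultaneously for all signals and all $T\ge0$. If the solution of \eqref{eq:flow} exists on $[0,T]$ and has length at most $\La$, then
\begin{equation}\label{eq:kernel}
\frac1N\sum_{i\le N}\Big(\sum_x\rho(x)e^{x^\top w^i_T}\Big)^2\ge\kappa q\sum_{\#\xi\le k}\hat\rho(\xi)^2\qquad\text{for all }\rho\in\R^\XX .
\end{equation}
\end{theorem}

The right-hand side does not depend on $\La$. Thus, the bound does not deteriorate under earlier training of polynomial length, whatever data and losses were used.

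In \emph{Erd\H{o}s-R\'enyi pruning} with parameter $p$, each connection is kept independently with probability $p$. We call the initialization \emph{standard} if, given the masks, all remaining scalar weights are iid with a law $\pi$ that has a bounded density and satisfies $\int e^{2|y|}\pi(\d y)<\infty$. Gaussian and uniform laws are examples.

\begin{corollary}[Erd\H{o}s-R\'enyi pruning]\label{cor:er}
Let $\s=\exp$, $\lambda>0$, $d\ge2\lambda$ and $p=\lambda/d$, and let the initialization be standard. There is $C=C(k,\lambda,\pi)$ such that for $B\ge1$, $0<\e\le1/2$ and $N\ge(CdB/\e)^C$, the following holds with probability at least $1-C/N$. For every squared risk with $\E Y^2\le1$ and every $f=\sum_{\#\xi\le k}a_\xi\chi_\xi$ with $\sum_\xi a_\xi^2\le B$,
$$\RR(g_t)\le\RR(f)+\e\qquad\text{for all }t\ge CBd^k\e^{-1}\log(B/\e).$$
\end{corollary}

Finally, we return to the limit in \cite{hns}, where $d$ is fixed. Consider Erd\H{o}s-R\'enyi pruning, a standard initialization and a squared risk with $\E Y^6<\infty$, and let $\s$ be bounded with two bounded derivatives. By Theorem~1 and Section~6 of \cite{hns}, the empirical law of the weights after $\lfloor Nt\rfloor$ SGD steps with learning rate $1/N$ converges, as $N\to\infty$, to the law of a single neuron $\th_t=(c_t,w_t)$ with a random mask $\Xi$. This neuron solves \eqref{eq:flow} with the deterministic signal $r_t=-\nabla\RR(\bar g_t)$, where $\bar g_t(x)=\E[c_t\s(x^\top w_t)]$. This applies to the shifted and rescaled logistic functions
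$$\s_b(y)=\frac{e^b}{1+e^{b-y}},\qquad b\in\R .$$

\begin{theorem}[Long-time behavior of the SGD limit]\label{thm:logistic}
In this setting, let $0<p<1$. There are $b_0,\omega>0$, depending on $d$, $p$, $\pi$ and the law of $(X,Y)\in\XX\times\R$, such that for $\s=\s_b$ with $b\ge b_0$,
$$\RR(\bar g_t)-\RR_*\le e^{-\omega t}\big(\RR(\bar g_0)-\RR_*\big)\qquad\text{for all }t\ge0.$$
\end{theorem}

\section{Examples}
\label{sec:examples}
Throughout this section, we work in the setting of Corollary~\ref{cor:er} with $k$, $\lambda$ and $\pi$ fixed. Its proof shows that $q$ can be taken of order $d^{-k}$.

\emph{Interpolation.} Let $X$ be uniform on $m$ points $x_1,\dots,x_m$, and put $\vartheta=\max_{j\ne l}|x_j^\top x_l|/d$. Expanding the power gives $(x^\top x'/d)^k=\sum_{\#\xi\le k}\beta_\xi\chi_\xi(x)\chi_\xi(x')$ with $0\le\beta_\xi\le1$. Hence, the left-hand side of \eqref{eq:span} is at least
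$$\frac1{m^2}\sum_{j,l\le m}h(x_j)h(x_l)(x_j^\top x_l/d)^k\ge\frac{1-m\vartheta^k}m\,\E h(X)^2 .$$
For $m\le d^\alpha$ independent uniform points, $\vartheta=O(\sqrt{\log(d)/d})$ with high probability. For $k>2\alpha$ and large $d$, Theorem~\ref{thm:exp} therefore applies with $\gamma=1/(2m)$. A network of polynomial width then fits all bounded labels, with exponential rate of order at least $d^{-k}/m$.

\emph{Necessity of polynomial width.} Let $X$ be uniform on $\XX$ and $Y=\sum_\xi a_\xi\chi_\xi(X)$. For any weights and any activation, the network is orthogonal to $\chi_\xi$ unless some mask contains $\xi$, which has probability at most $Np^{\#\xi}$. So the smallest attainable risk has expectation at least $\frac12(1-Np^k)\sum_{\#\xi\ge k}a_\xi^2$. A width of order $d^k$ is thus needed even to represent degree $k$, and the restriction to bounded degree cannot be avoided at polynomial width. The exponent in our upper bound is larger than $k$.

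\emph{The training is not lazy.} Let $X$ be uniform on $\XX$ and $Y=\chi_\xi(X)$ with $\#\xi=k$. The coefficient of $\chi_\xi$ in the $i$th neuron is
$$\varphi^i=c^i\prod_{j\in\xi}\sinh w^i_j\prod_{j\notin\xi}\cosh w^i_j,$$
and the tangent kernel in the direction of the target is $\Theta=N^{-1}\sum_i|\nabla_{\th^i}\varphi^i|^2$. Only neurons with $\xi^i\supseteq\xi$ contribute, and with high probability their fraction is at most $2p^k$. Initially, $\E\Theta=O(d^{-k})$. Once the risk is at most $1/8$, we have $N^{-1}\sum_i\varphi^i\ge1/2$. Since $|\partial\varphi^i/\partial w^i_j|\ge|\varphi^i|$ for $j\in\xi$, the Cauchy-Schwarz inequality then gives $\Theta\ge p^{-k}/8$, which is of order $d^k$.

\section{Outline of proof}
\label{sec:outline}
We study one mask of size $1\le s\le k$ at a time. For $u\in\R^{\{-1,1\}^s}$ and $w\in\R^s$, put
$$V_u(w)=\sum_{z\in\{-1,1\}^s}u_ze^{z^\top w},\qquad\|u\|_w=\sum_{z\in\{-1,1\}^s}|u_z|e^{z^\top w}.$$
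Then, $|V_u(w)|$ and all $|\partial_jV_u(w)|$ are at most $\|u\|_w$. Moreover, if $|w-w'|_\infty\le y$, then
\begin{equation}\label{eq:compare}
\|u\|_{w'}\le e^{sy}\|u\|_w,\qquad|V_u(w')-V_u(w)|\le(e^{sy}-1)\|u\|_w .
\end{equation}
A \emph{control} is a piecewise continuous and right-continuous path $v:[0,1]\to\R^{\{-1,1\}^s}$. It drives a neuron $\th=(c,w)\in\R^{1+s}$ through
\begin{equation}\label{eq:ode}
\dot c_t=V_{v_t}(w_t),\qquad\dot w_t=c_t\nabla V_{v_t}(w_t).
\end{equation}
For $H\ge M$, a solution on $[0,t]$ is \emph{$H$-tame up to time $t$} if
$$|\th_0|_\infty\le M\qquad\text{and}\qquad|\th_\tau|_\infty\le H,\quad\|v_\tau\|_{w_\tau}\le H\quad\text{for all }\tau<t.$$
A \emph{unit cube} is a set $a+[0,1]^s$ with $a\in\R^s$. The proof has three steps. In the last two, $\th^1,\dots,\th^n$ solve \eqref{eq:ode} with a common control, starting from independent points as in {\bf(M)}.

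\begin{proposition}[Small values]\label{prop:small}
For every unit cube $Q$, every $u\ne0$ and every $\eta>0$,
$$\vol\{w\in Q:|V_u(w)|\le\eta\|u\|_w\}\le C\eta^{1/s}.$$
\end{proposition}

\begin{proposition}[Uniform density bound]\label{prop:density}
Let $H\ge M$, $0<\de\le1/2$ and $n\ge(CH/\de)^C$. With probability at least $1-e^{-\sqrt n}$, the following holds for all controls, all $t\le1$, all unit cubes $Q$, all $u\ne0$ and all $\eta\ge0$. At most $C_1(\eta+\de)^{1/s}n$ of the solutions are $H$-tame up to time $t$ and satisfy
$$w^i_t\in Q,\qquad|V_u(w^i_t)|\le\eta\|u\|_{w^i_t}.$$
\end{proposition}

For $A\ge1$, we define
\begin{equation}\label{eq:param}
\begin{gathered}
R=M+3A,\qquad J=\lceil8A^2\rceil,\qquad K=(2R+2)^s,\qquad\beta=\frac1{4JK},\\
\de=\frac12\Big(\frac\beta{2\cdot3^sC_1}\Big)^s,\qquad H=R+\frac{4e^{3s}A}{\beta\de}.
\end{gathered}
\end{equation}
Note that $H/\de\le(CA)^C$, and that at most $K$ of the \emph{lattice cubes} $a+[0,1)^s$, $a\in\Z^s$, meet $[-R,R]^s$.

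\begin{proposition}[Tameness]\label{prop:tame}
Suppose that the event of Proposition~\ref{prop:density} occurs for the parameters \eqref{eq:param}, and that $|\th^i_0|_\infty\le M$ for at least $5n/8$ indices. Consider a control for which all $n$ solutions exist on $[0,1]$ and $n^{-1}\sum_i|\dot\th^i_t|^2\le A^2$ for all $t<1$. Then, at least $n/4$ solutions are $H$-tame up to time $1$ and stay in $[-R,R]^{1+s}$.
\end{proposition}

We now deduce the results for finite width.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $n_\xi\ge qN$ be the number of neurons with mask $\xi$, where $\#\xi\le k$. There are at most $1/q$ such masks. Put $A=1+\La/\sqrt q$. By Proposition~\ref{prop:density} and Hoeffding's inequality, the assumptions of Proposition~\ref{prop:tame} on the initial weights hold for all non-empty such masks, except with probability
$$q^{-1}\big(e^{-\sqrt{qN}}+e^{-qN/32}\big)\le\exp(-N^{1/4}).$$
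We work on this event, which does not involve the signal.

\emph{One mask.} Fix $\xi$ with $1\le s=\#\xi\le k$ and write $n=n_\xi$. The neurons with this mask solve \eqref{eq:ode} with $v_t(z)=\sum_{x:\,x(\xi)=z}r_t(x)$. Their root-mean-square speed $h_t$ is at most $\sqrt{D_t/q}$. If $T>0$, we map $[0,T]$ onto $[0,1]$ by a new time proportional to $\int_0^t(h_\tau+1/T)\d\tau$. Since \eqref{eq:ode} is linear in $v$, this only changes the control, and the new speed is at most $\int_0^Th_\tau\d\tau+1\le A$. If $T=0$, we use the zero control. Hence, Proposition~\ref{prop:tame} provides $n/4$ tame neurons that end in $[-R,R]^{1+s}$.

Suppose that $\min_z|u_z|\ge1$. On the lattice cube with corner $a$, we then have
\begin{equation}\label{eq:growth}
\|u\|_w\ge e^{|w|_1}\ge e^{|a|_1-s}.
\end{equation}
By Proposition~\ref{prop:density}, the number of the above neurons with $|V_u(w^i_T)|\le\eta$ is therefore at most
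$$C_1n\sum_{a\in\Z^s}\big(\eta e^{s-|a|_1}\big)^{1/s}+C_1K\de^{1/s}n\le C\eta^{1/s}n+\frac n{64}.$$
Here we used $C_1K\de^{1/s}\le K\beta/2=1/(8J)$. Choose $\eta\le1$, depending only on $k$ and $M$, such that this is at most $n/8$. Then, at least $n/8$ neurons satisfy $|V_u(w^i_T)|>\eta$. By homogeneity, for every $u$,
\begin{equation}\label{eq:onemask}
\sum_{i:\,\xi^i=\xi}V_u(w^i_T)^2\ge\frac{\eta^2}8\,n_\xi\min_zu_z^2 .
\end{equation}
This also holds for $\xi=\emptyset$, where $u$ is a number and $V_u=u$.

\emph{Combining the masks.} Given $\rho$, a neuron with mask $\xi$ contributes $V_{u^\xi}(w^i_T)^2/N$ to \eqref{eq:kernel}, where
$$u^\xi_z=\sum_{x:\,x(\xi)=z}\rho(x)=2^{-\#\xi}\sum_{\zeta\su\xi}\hat\rho(\zeta)\chi_\zeta(z).$$
Call $\xi$ \emph{dominant} if $\#\xi\le k$ and $\sum_{\zeta\subsetneq\xi}|\hat\rho(\zeta)|\le|\hat\rho(\xi)|/2$. In this case, $\min_z|u^\xi_z|\ge2^{-k-1}|\hat\rho(\xi)|$. The empty set is dominant. If $\#\xi\le k$ and $\xi$ is not dominant, then $|\hat\rho(\zeta)|\ge2^{-k-1}|\hat\rho(\xi)|$ for some $\zeta\subsetneq\xi$. Iterating, every $\xi$ with $\#\xi\le k$ contains a dominant $\zeta$ with $|\hat\rho(\zeta)|\ge2^{-k(k+1)}|\hat\rho(\xi)|$. Each $\zeta$ has at most $(d+1)^{k-\#\zeta}$ supersets of size at most $k$. Thus, {\bf(E)} and \eqref{eq:onemask} give
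\begin{equation}\label{eq:charge}
q\sum_{\#\xi\le k}\hat\rho(\xi)^2\le4^{k(k+1)}\sum_{\zeta\text{ dominant}}\frac{n_\zeta}N\hat\rho(\zeta)^2\le\frac{8\cdot4^{(k+1)^2}}{\eta^2N}\sum_{i:\,\xi^i\text{ dominant}}V_{u^{\xi^i}}(w^i_T)^2,
\end{equation}
which proves \eqref{eq:kernel}.
\end{proof}

Taking $\rho=r_t$ in \eqref{eq:kernel} and using the equation for $\dot c^i_t$, we obtain
\begin{equation}\label{eq:pl}
D_t\ge\kappa q\sum_{\#\xi\le k}\hat r_t(\xi)^2
\end{equation}
as long as the length is at most $\La$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $T=(3+1/\kappa)B\log(B/\e)/(q\e)$. By \eqref{eq:energy}, we have $\int_0^TD_t\d t\le B$, so that the length on $[0,T]$ is at most $\La=\sqrt{BT}$. We apply Theorem~\ref{thm:kernel} with this $\La$. The function $\De_t=\RR(g_t)-\RR(f)$ satisfies $\dot\De_t=-D_t$ and $\De_0\le B$. Suppose that $\De_T>\e$. For $t\le T$, convexity and \eqref{eq:pl} yield
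$$\De_t\le\lan r_t,f\ran-\lan r_t,g_t\ran\le\sqrt{\frac{BD_t}{\kappa q}}-\lan r_t,g_t\ran\le\frac{\De_t}2-\frac B{2\kappa q}\frac{\dot\De_t}{\De_t}-\lan r_t,g_t\ran .$$
Integrating and using the second identity in \eqref{eq:energy}, we get
$$\e T\le\int_0^T\De_t\,\d t\le\frac B{\kappa q}\log\frac B\e+B.$$
Since $\log(B/\e)>1/2$, this contradicts the choice of $T$. Hence, $\De_t\le\De_T\le\e$ for $t\ge T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Put $\omega=2\kappa q\gamma$ and apply Theorem~\ref{thm:kernel} with $\La=1+2\sqrt{B/\omega}$. We have $\De_t=\RR(g_t)-\RR_*=\frac12\E(f_*-g_t)(X)^2$ and $\hat r_t(\xi)=\E[(f_*-g_t)(X)\chi_\xi(X)]$. As long as the length is at most $\La$, \eqref{eq:span} and \eqref{eq:pl} give $-\dot\De_t=D_t\ge\omega\De_t$. The flow is stationary if $\De_t=0$, and otherwise $\sqrt{D_t}\le-\dot\De_t/\sqrt{\omega\De_t}$. Therefore,
\begin{equation}\label{eq:length}
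\De_t\le\De_0e^{-\omega t},\qquad\int_0^t\sqrt{D_\tau}\,\d\tau\le2\sqrt{\De_0/\omega}.
\end{equation}
So the length never reaches $\La$, and \eqref{eq:length} holds for all $t$. As the total length is finite, the weights converge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
Condition {\bf(M)} holds for some $M=M(k,\pi)$. A given mask of size $s\le k$ has probability at least $(\lambda/d)^se^{-2\lambda}$. Put $q=\frac12\min(1,\lambda)^ke^{-2\lambda}(d+1)^{-k}$. By Chernoff's bound, {\bf(E)} fails with probability at most $(d+1)^ke^{-qN/4}$. Next, $\max_x|g_0(x)|\le N^{-1}\sum_i|c^i_0|e^{|w^i_0|_1}$, and the summands are iid with second moment at most
$$\E[(c^1_0)^2]\,\exp\Big(\lambda\int e^{2|y|}\pi(\d y)\Big).$$
By Chebyshev's inequality, $\max_x|g_0(x)|$ and $N^{-1}\sum_i(c^i_0)^2$ are at most $C$ with probability at least $1-C/N$. Then, $\RR(g_0)\le1+C^2$ for every squared risk with $\E Y^2\le1$. It remains to apply Theorem~\ref{thm:poly}, conditionally on the masks, with $(1+C^2)B$ in place of $B$.
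\end{proof}

\section{Small values}
\label{sec:small}
Proposition~\ref{prop:small} is a sublevel set estimate of a familiar kind, see \cite{ccw}. We give a direct proof.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Replacing $u_z$ by $u_ze^{z^\top a}$ and rescaling, we may assume that $Q=[0,1]^s$ and $\max_z|u_z|=1$. Then, $\|u\|_w\le(2e)^s$ on $Q$, so that it suffices to show
\begin{equation}\label{eq:sub}
\vol\{w\in[0,1]^s:|V_u(w)|\le\eta\}\le C\eta^{1/s}.
\end{equation}
For real numbers $b_+,b_-$ that are not both zero,
\begin{equation}\label{eq:oned}
\vol\{y\in[0,1]:|b_+e^y+b_-e^{-y}|\le\eta\}\le\frac{e^2\eta}{\max(|b_+|,|b_-|)}.
\end{equation}
Indeed, on this set we have $|b_+e^{2y}+b_-|\le e\eta$ and $|b_++b_-e^{-2y}|\le\eta$. The two functions inside the absolute values are monotone, with derivatives of modulus at least $2|b_+|$ and $2e^{-2}|b_-|$, respectively.

This proves \eqref{eq:sub} for $s=1$. For $s\ge2$, write $V_u(w)=e^{w_s}V_{u^+}(w')+e^{-w_s}V_{u^-}(w')$ with $w'\in[0,1]^{s-1}$. One of the vectors $u^+,u^-$ has maximum norm $1$. By induction, \eqref{eq:oned} and Fubini's theorem, the volume in \eqref{eq:sub} is at most $Cb^{1/(s-1)}+e^2\eta/b$ for every $b>0$. Now take $b=\eta^{(s-1)/s}$.
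\end{proof}

\section{Uniform density bound}
\label{sec:density}
We begin with a single neuron and a deterministic control.

\begin{lemma}[Density bound for a fixed control]\label{lem:liouville}
Fix a control and $t\le1$, and let $\th_0$ have a density bounded by $M$. Then, for every Borel set $Z\su\R^s$,
$$\P\big(|\th_0|_\infty\le M,\text{ the solution exists on }[0,t],\ w_t\in Z\big)\le C_0\vol(Z).$$
\end{lemma}

\begin{proof}
The set $U$ of initial points for which the solution exists on $[0,t]$ is open, and $F:\th_0\mapsto\th_t$ is smooth and injective on $U$. Since $|z|^2=s$, we have $\sum_j\partial_j^2V_u=sV_u$. Along a solution, the vector field in \eqref{eq:ode} therefore has divergence $sc_\tau V_{v_\tau}(w_\tau)=sc_\tau\dot c_\tau$. Liouville's formula gives
\begin{equation}\label{eq:jac}
\det F'(\th_0)=\exp\big(s(c_t^2-c_0^2)/2\big).
\end{equation}
By a change of variables, the probability in question is at most
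$$Me^{sM^2/2}\int_U\mathbf 1\{w_t\in Z\}\,e^{-sc_t^2/2}\det F'(\th_0)\,\d\th_0\le Me^{sM^2/2}\vol(Z)\int_\R e^{-sc^2/2}\d c,$$
as asserted.
\end{proof}

In the network, the control depends on the initial weights, so that we need a union bound over controls. Approximation errors may grow exponentially in time, and hence the net must be exponentially fine. This is affordable because the logarithm of the covering number of a bounded set of analytic functions is polylogarithmic in the precision \cite{kt}. Accordingly, we discretize the flow maps rather than the controls.

\begin{lemma}[Net of controls]\label{lem:net}
Let $H\ge M$ and $0<\de\le1/2$, and put $L=\lceil5e^{4s}H^2/\de\rceil$ and $t_\ell=\ell/L$. There is a deterministic family of at most $\exp(CL^{2s+4})$ controls with the following property. For every control $v$, the family contains a control $v'$ such that, whenever a solution $\th$ for $v$ is $H$-tame up to time $t$, the solution $\th'$ for $v'$ with $\th'_0=\th_0$ exists on $[0,t_{\lfloor Lt\rfloor}]$ and
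$$\big|\th_t-\th'_{t_{\lfloor Lt\rfloor}}\big|_\infty\le2\de.$$
\end{lemma}

\begin{proof}
Consider the pairs $(a,\ell)$ with $a=(a_{\mathsf c},a_{\mathsf w})\in\Z^{1+s}$, $|a|_\infty\le H+1$ and $0\le\ell<L$. There are at most $CL^{s+2}$ of them. Call a pair \emph{calm} for $v$ if $\|v_\tau\|_{a_{\mathsf w}}\le e^sH$ for all $\tau\in[t_\ell,t_{\ell+1})$. Let $\DD_y(a)\su\mathbb C^{1+s}$ be the closed polydisc of radius $y$ around $a$.

\emph{The step maps.} Let $(a,\ell)$ be calm. The vector field in \eqref{eq:ode} is entire in $\th$. During $[t_\ell,t_{\ell+1})$, its components are bounded on $\DD_3(a)$ by $(H+4)e^{4s}H\le\de L$. Hence, a complex solution that starts in $\DD_2(a)$ at time $t_\ell$ exists until $t_{\ell+1}$ and moves by at most $\de$. The resulting map $F^v_\ell$ is holomorphic near $\DD_2(a)$ and sends it into $\DD_3(a)$. By Cauchy's estimates, it is Lipschitz on $\DD_1(a)$ for $|\cdot|_\infty$ with constant $C_2=3(1+s)$. Moreover, the Taylor coefficients at $a$ of each component of $F^v_\ell-a$ are real, and the one with multi-index $\alpha$ has modulus at most $3\cdot2^{-|\alpha|_1}$.

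\emph{The codes.} Let $m\ge1$. We discard the coefficients with $\max_j\alpha_j\ge m$ and round the others to multiples of $2^{-m}m^{-1-s}$. On $\DD_1(a)$, the discarded terms sum to at most $C2^{-m}$. So two step maps with the same rounded coefficients differ there by at most $C_32^{-m}$. Since $1/\de\le L$, we can choose $m\le CL$ such that
$$C_32^{-m}\le\de(2C_2)^{-L}.$$
The \emph{code} of $v$ consists of its calm pairs and their rounded coefficients. Each pair allows at most $\exp(Cm^{s+2})$ entries, so that there are at most $\exp(CL^{2s+4})$ codes. Our family contains one control for each code that occurs.

\emph{The approximation.} Let $v'$ be the member with the same code as $v$, and let $\th$ be $H$-tame up to time $t$. Before time $t$, we have $|\dot\th|_\infty\le H^2$, so that $\th$ moves by at most $\de$ in each step. We show by induction that, for $t_\ell\le t$, the solution $\th'$ exists on $[0,t_\ell]$ and
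$$e_\ell=|\th_{t_\ell}-\th'_{t_\ell}|_\infty\le\de(2C_2)^{\ell-L}.$$
This is clear for $\ell=0$. Suppose that it holds for $\ell$ and that $t_{\ell+1}\le t$. Let $a$ be a lattice point with $|\th_{t_\ell}-a|_\infty\le1/2$. During the step, $|\th_\tau-a|_\infty\le1$. By \eqref{eq:compare}, the pair $(a,\ell)$ is calm for $v$, and hence for $v'$. Both $\th_{t_\ell}$ and $\th'_{t_\ell}$ lie in $\DD_1(a)$. Therefore, $\th'$ exists until $t_{\ell+1}$ and
$$e_{\ell+1}\le C_2e_\ell+\de(2C_2)^{-L}\le\de(2C_2)^{\ell+1-L}.$$
Adding the displacement of $\th$ between $t_{\lfloor Lt\rfloor}$ and $t$ gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
A \emph{cell} is a set $\de(a+[0,1)^s)$ with $a\in\Z^s$. At most $L^s$ cells meet $[-H,H]^s$. Fix such a cell $\Gamma$, a control $v'$ from Lemma~\ref{lem:net} and $0\le\ell\le L$. Count the indices $i$ with $|\th^i_0|_\infty\le M$ for which the solution for $v'$ exists until $t_\ell$ and its $w$-component is then within $|\cdot|_\infty$-distance $2\de$ of $\Gamma$. This is a sum of independent indicators. By Lemma~\ref{lem:liouville}, its mean is at most $\mu=C_0(5\de)^sn$. By Chernoff's bound, it exceeds $6\mu$ with probability at most $e^{-\mu}$. Hence, all these counts are at most $6\mu$, except with probability
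$$\exp(CL^{2s+4}-\de^sn)\le e^{-\sqrt n}.$$
On this event, Lemma~\ref{lem:net} shows that, for every control and every $t$, each cell contains $w^i_t$ for at most $6\mu$ of the solutions that are $H$-tame up to time $t$.

Now let $Z=\{w\in Q:|V_u(w)|\le\eta\|u\|_w\}$. The cells that meet $Z$ are contained in a union of $3^s$ unit cubes. By \eqref{eq:compare}, their points $w'$ satisfy $|V_u(w')|\le C(\eta+\de)\|u\|_{w'}$. By Proposition~\ref{prop:small}, there are thus at most $C(\eta+\de)^{1/s}\de^{-s}$ such cells. Multiplying by $6\mu$ completes the proof.
\end{proof}

\section{Tameness}
\label{sec:tame}
The weights may be of polynomial size, and the features are then exponentially large. A bound on the speed controls $V_{v_t}(w^i_t)$, but because of cancellations it does not directly control $\|v_t\|_{w^i_t}$. We show that such cancellations cannot affect most of a large group of neighboring neurons at the same time.

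\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Let $I_0$ be the set of indices with $|\th^i_0|_\infty\le M$ and $\int_0^1|\dot\th^i_t|^2\d t\le8A^2$. By Markov's inequality, $\#I_0\ge5n/8-n/8=n/2$. By the Cauchy-Schwarz inequality, these neurons stay in $[-R,R]^{1+s}$ and move by at most $1$ during each interval $[j/J,(j+1)/J]$.

For $0\le j<J$, we group the indices in $I_j$ according to the lattice cube that contains $w^i_{j/J}$. Let $I_{j+1}$ be the union of the groups with at least $\beta n$ members. Each step removes at most $K\beta n$ indices, so that $\#I_J\ge n/2-JK\beta n=n/4$. It remains to show that all neurons in $I_j$ are $H$-tame up to time $j/J$. For $j=0$, this holds by definition.

Assume the claim for $j$, and let $G\su I_j$ be a group with at least $\beta n$ members. During $[j/J,(j+1)/J]$, their $w$-components stay in a cube of side length $3$. Let $t$ be the largest time in this interval up to which all members of $G$ are $H$-tame, and suppose that $t<(j+1)/J$. We claim that
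\begin{equation}\label{eq:boot}
\|v_t\|_{w^i_t}\le H/2\qquad\text{for all }i\in G.
\end{equation}
This is trivial if $v_t=0$. Otherwise, we apply Proposition~\ref{prop:density} with $u=v_t$ and $\eta=\de$ to $3^s$ unit cubes. At most $3^sC_1(2\de)^{1/s}n=\beta n/2$ members of $G$ satisfy $|V_{v_t}(w^i_t)|\le\de\|v_t\|_{w^i_t}$. So at least $\beta n/2$ members satisfy $|\dot c^i_t|>\de\|v_t\|_{w^i_t}$. Since $\sum_i(\dot c^i_t)^2\le A^2n$, one of them has
$$\|v_t\|_{w^i_t}\le\frac A\de\sqrt{\frac2\beta}\le\frac{2A}{\beta\de}.$$
All other members are within $|\cdot|_\infty$-distance $3$ of it. Thus, \eqref{eq:boot} follows from \eqref{eq:compare} and \eqref{eq:param}.

By right-continuity of $v$ and since $R\le H$, all members of $G$ remain $H$-tame slightly beyond $t$. This contradicts the choice of $t$ and completes the induction.
\end{proof}

\section{Logistic activation}
\label{sec:logistic}
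In the limit of \cite{hns}, the signal is deterministic, so that no union bound is needed. We use that $0\le\s_b\le\exp$, and that $\s_b$ and $\s_b''$ tend to $\exp$ locally uniformly as $b\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Let $k=d$ and $q=(d+1)^{-d}\min_\xi\P(\Xi=\xi)$, and choose $M$ as in {\bf(M)} and $\gamma$ as in \eqref{eq:span}. Put $\De_t=\RR(\bar g_t)-\RR_*$ and $D_t=\E|\dot\th_t|^2$. For fixed $b$ and on bounded time intervals, $|\dot\th_t|$ is bounded by a multiple of $1+|c_0|$. By dominated convergence, $D_t$ is continuous and $\dot\De_t=-D_t$. Moreover, $\sum_x|r_t(x)|\le\sqrt{2\De_t}$, and $\De_0\le B$ for some $B$ that does not depend on $b$.

Let $\omega>0$ be a constant to be chosen below, and suppose that $D_t\ge\omega\De_t$ for all $t<T$, where $T\ge0$. We show that $D_T\ge2\omega\De_T$ if $b\ge b_0$, with $b_0$ independent of $T$. By continuity, and since the flow is stationary once $\De_t=0$, this implies $D_t\ge\omega\De_t$ for all $t$, and hence the theorem.

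As in \eqref{eq:length}, the length on $[0,T]$ is at most $\La=2\sqrt{B/\omega}$, and
$$\int_0^T\sum_x|r_t(x)|\,\d t\le2\sqrt{2B}/\omega.$$
Let $G$ be the event that $|\th_0|_\infty\le M$ and $\int_0^T|\dot\th_t|\d t\le4\La/\sqrt q$. By Markov's inequality, $\P(G\,|\,\Xi=\xi)\ge1/2$ for every $\xi$. On $G$, both $|c_t|$ and $|x^\top w_t|$ are at most $R'=d(M+4\La/\sqrt q)$ for $t\le T$. Put
$$\e_b=\max_{|y|\le R'}\big(|\s_b(y)-e^y|+|\s_b''(y)-\s_b(y)|\big),$$
which tends to $0$ as $b\to\infty$.

Fix a mask $\xi$ of size $s\ge1$. The vector field in \eqref{eq:flow} has divergence $sc\sum_xr_t(x)\s_b''(x^\top w)$. On $G$, its time integral differs from $s(c_T^2-c_0^2)/2$ by at most $2dR'\e_b\sqrt{2B}/\omega$. For large $b$, this is at most $\log2$, so that the Jacobian is at least half of that in \eqref{eq:jac}. The proof of Lemma~\ref{lem:liouville} then gives
$$\P(G,\,w_T\in Z\,|\,\Xi=\xi)\le2C_0\vol(Z).$$
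If $\min_z|u_z|\ge1$, then \eqref{eq:growth} and Proposition~\ref{prop:small}, summed over all lattice cubes, show that $\vol\{w\in\R^s:|V_u(w)|\le\eta\}\le C\eta^{1/s}$. Hence, there is $0<\eta\le1$, depending only on $d$ and $M$, such that for all $u$,
$$\E\big[V_u(w_T)^2\mathbf 1_G\,\big|\,\Xi=\xi\big]\ge\frac{\eta^2}4\min_zu_z^2 .$$
This also holds for $\xi=\emptyset$. We now repeat \eqref{eq:charge} with $\P(\Xi=\zeta)$ in place of $n_\zeta/N$. Together with \eqref{eq:span}, this yields
$$\E\Big[\Big(\sum_xr_T(x)e^{x^\top w_T}\Big)^2\mathbf 1_G\Big]\ge2\kappa'q\gamma\De_T,$$
where $\kappa'>0$ depends only on $d$ and $M$. We may therefore choose $\omega=\kappa'q\gamma/4$. On $G$, replacing $\exp$ by $\s_b$ changes the inner sum by at most $\e_b\sqrt{2\De_T}$ and turns it into $\dot c_T$. If $b$ is so large that also $\e_b\le\sqrt\omega$, then
$$\sqrt{D_T}\ge(2\sqrt\omega-\e_b)\sqrt{2\De_T}\ge\sqrt{2\omega\De_T},$$
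as required.
\end{proof}

\end{document}
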